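# The Price of a Memoryless Hub: High-Loss Capacity Limits of Entanglement Generation Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Entanglement Generation Switch (EGS) lets many quantum network nodes share a few measurement devices, without storing and processing qubits at the hub. Its capacity has so far been computed for given entanglement generation protocols. Here we bound it over all protocols. The nodes may send states of any energy and may use unlimited memory and adaptive classical communication. Each of the hub's $R$ resources may perform any measurement on $r$ optical modes, behind any passive linear-optical switch. For pure-loss links of transmissivity $\eta$, with $r\eta$ below an absolute constant, we prove that the total rate of entanglement or secret key is at most $0.175\,r\eta R$ per time slot. This is less than a quarter of what an ideal quantum repeater obtains from $rR$ modes. For even $r$, it is less than three times what ordinary heralding stations achieve with distillation at the nodes. In particular, a midpoint relay that measures a bounded number of modes at a time cannot approach the single-repeater bound at high loss. We also prove that the single-click protocol has the optimal success probability in the limit of high loss followed by high fidelity. Finally, suppose that the switch only routes modes and that the links add $\theta\eta$ background photons per mode, with fixed $1/2<\theta<1$. Then the rate of an EGS of fixed size falls to $O(\eta^2)$, while a repeater keeps a rate of order $\eta$.

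## I. Introduction

A hub that entangles the nodes of a quantum network can be built in two ways. An Entanglement Distribution Switch (EDS) establishes entanglement with each node, holds it in quantum memory, and swaps it on demand. An Entanglement Generation Switch (EGS), proposed by Gauthier, Vardoyan and Wehner [1], only directs light from the nodes to a pool of $R$ shared resources. The standard resource is a heralding station, which consists of a beam splitter and two photon detectors and supports the single-click protocol [2], [3].

The case for the EGS is its low cost. In [1], its total capacity is shown to be $R\,p_{\rm gen}$, where $p_{\rm gen}$ is the probability that a resource delivers a pair in one time slot. This number is an input to the model. The analysis therefore leaves open how much a better source, measurement or use of the switch could deliver, and how much is lost by giving up the memory.

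The same question arises in quantum key distribution. Twin-field protocols [4] use a memoryless midpoint relay and achieve a rate proportional to the transmissivity $\eta$ of one link. They are benchmarked against the single-repeater bound $-\log_2(1-\eta)\approx1.44\,\eta$ [5], [6], and they fall well short of it. Erkılıç et al. [7] point out that it is open whether repeater bounds can be saturated by a simple protocol that does not use multiple copies of the quantum states.

Here we show that at high loss most of this gap cannot be closed by any few-mode measurement. The proof has two steps. First, a local filter shows that after strong loss every measurement is, to leading order, a displaced single-photon detection, however bright the inputs are. Second, we compare photon detection with heterodyne detection, which the nodes could have performed on their own. The difference between the two limits the entanglement that the hub can create.

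### A. Results Summary

Each resource measures $r$ modes per slot. The links are pure-loss channels unless stated otherwise.

- We determine (Theorem II.1) the capacity region of the EGS over all protocols to within a factor of three, for even $r$ and sufficiently small $r\eta$. The outer bound is a strong converse, covers secret key, and is independent of the number of nodes. It lies below one quarter of the rate of an ideal EDS.
- We prove (Theorem III.1) that the best probability of heralding a pair of fidelity $F$ in one use of a resource is asymptotically $r\eta(1-F)$. Here $r$ is even and fixed, $\eta\to0$, and then $F\to1$. The single-click protocol attains this value.
- We prove (Theorem III.2) that background light can make the gap to the EDS unbounded. For $\theta\eta$ background photons per mode with $1/2<\theta<1$, an EGS with a routing switch has rate $O(Rr^2\eta^2)$, while an EDS has rate $\Omega(R\eta)$.
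- We show (Proposition III.3) that the restriction on $r\eta$ has the right order. If $\eta\to0$ and $r\eta\to\infty$, a suitable joint measurement asymptotically matches the EDS.

### B. Related Work

Later work on the EGS treats on-demand allocation [8] and compares all-photonic and memory-equipped switches [9]. These studies fix the physical protocol.

The general converse bounds for quantum networks are cut bounds [5], [6], [10]. They grant the relay unlimited memory, so they cannot separate an EGS from an EDS. Laurenza et al. [11] strengthen them by accounting for loss inside a repeater. Our hub may be lossless.

The closest work is by Das, Bäuml, Winczewski and Horodecki [12]. They regard the links and the relay's measurement as one multi-party channel and bound its key capacity by its entangling power. They evaluate the bound for specific relays, such as a Bell measurement on dual-rail photons. We take the same viewpoint, but obtain a bound that is uniform over all measurements and all bosonic inputs. To our knowledge, no such bound below the single-repeater value was known.

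Azuma et al. [13] find the optimal rate–fidelity trade-off within a class of coherent-state protocols. Filippov and Ziman [14] give noise levels at which entanglement survives two local Gaussian channels. Multiplexing about $1/\eta$ modes is a known substitute for memory [15], and Proposition III.3 combines this idea with state merging.

Several of our tools are borrowed. Private states and the privacy test come from [16], [17], and domination by separable states from [18]. The "covers" of Section VI express the geometric Rényi chain rule of Fang and Fawzi [19] through Matsumoto's reverse tests [20]. It is well known that passive optics cannot entangle mixtures of coherent states [21], and phase-space positivity has been used to simulate noisy detectors [22].

## II. Preliminaries

### A. Nodes, links and resources

A set $U$ of nodes is connected to the hub. As in [1], time is slotted and a *communication session* $s\in S$ is a pair of nodes. We assume:

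- the nodes start without entanglement, have unlimited quantum memory, and may perform any local operations and classical communication (LOCC);
- a node may send any number of optical modes to the hub, in any state;
- each mode passes independently through the channel

$$
\mathcal E:\ |\alpha\rangle\langle\alpha|\ \mapsto\ \mathbb E\,|\sqrt\eta\,\alpha+\xi\rangle\langle\sqrt\eta\,\alpha+\xi|,\qquad \xi\sim\mathcal{CN}(0,\nu).
$$

Here $|\alpha\rangle$ is a coherent state and $\nu$ is the mean number of background photons per mode. Pure loss means $\nu=0$.

**Definition II.1 (Resource).** A *resource of width $r$* performs, once per slot, an arbitrary measurement with countably many outcomes on $r$ modes. It destroys the modes and announces the outcome publicly.

Internally, a resource may use ancillary photons, nonlinear optics or a quantum computer. A heralding station has width two. Any hub that receives $r$ modes per slot, keeps no quantum state between slots and only makes public announcements is a single resource of width $r$.

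**Definition II.2 (Passive Switch, Routing Switch, EGS).** A *passive switch* may apply passive linear-optical unitaries, inject coherent states, discard modes, and delay modes for any time. A *routing switch* may only direct, delay or discard the incoming modes. An *EGS* consists of a passive switch followed by $R$ resources. The settings of the switch and the choice of measurements may depend on all earlier public information.

A resource need not be allocated to one session. Light from many nodes may interfere, and nodes may swap entanglement for one another.

### B. Rates and the capacity region

**Definition II.3 (Yield, Capacity Region).** Let $\Phi$ be the state in which each session $s$ holds $k_s$ Bell pairs. A *private state* is a state $V(\Phi\otimes\tau)V^\dagger$. Here $\tau$ is any state of further systems held by the nodes, and $V$ is a unitary on those systems controlled by the computational basis of the Bell-pair registers.

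A protocol has *yield* $(k_s)$ at fidelity $F$ if its final state has (squared) fidelity at least $F$ with such a state. A rate vector $\boldsymbol\lambda$ is *achievable* if there are $T$-slot protocols with $k_s/T\to\lambda_s$ and $F\to1$. The *capacity region* is the closure of the set of achievable vectors.

Bell pairs are the case $V=I$. General private states describe keys that are secret from the hub and the environment [16]. All our upper bounds hold for private states, and all our achievable rates are for Bell pairs.

Our benchmark is an ideal EDS, with unlimited quantum memory and processing. Under pure loss it distills $-\log_2(1-\eta)$ Bell pairs with a node per received mode [5], and it spends two such pairs per end-to-end pair. From $rR$ modes per slot it therefore obtains the total rate

$$
\lambda_{\rm EDS}=-\tfrac12 rR\log_2(1-\eta)>0.72\,r\eta R. \tag{1}
$$

**Theorem II.1 (Capacity Region).** *There is an absolute constant $\mu_0>0$ such that the following holds when $\nu=0$ and $r\eta\le\mu_0$. Every $T$-slot protocol on an EGS with $R$ resources of width $r$ satisfies*

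$$
\sum_s k_s\ \le\ 0.175\,r\eta RT+1001\log_2(1/F). \tag{2}
$$

*Hence every achievable rate vector satisfies $\sum_s\lambda_s\le0.175\,r\eta R<\lambda_{\rm EDS}/4$.*

*Conversely, if $r$ is even, every $\boldsymbol\lambda\ge0$ with $\sum_s\lambda_s\le0.059\,r\eta R$ is achievable with a routing switch and $r/2$ heralding stations per resource. For proof, see Sections IV and VI-C.*

Above the outer bound, the fidelity decays exponentially in $T$.

## III. Fidelity, Noise and Width

### A. Fidelity

In [1], a demand is served by a single heralded pair, without distillation across slots. The relevant quantity is then the largest possible success probability at a given fidelity.

Consider two nodes that route their modes to one resource, use it once, and apply arbitrary LOCC before and after. Let $p^*(F,\eta)$ be the supremum of the probability that they declare success, given that on success they must hold two qubits of Bell-state fidelity at least $F$.

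**Theorem III.1 (Optimality of Single-Click).** *Let $\nu=0$ and fix an even width $r$. For every $F\in(1/2,1)$, the single-click protocol gives $\liminf_{\eta\to0}p^*(F,\eta)/(r\eta(1-F))\ge1$. Moreover,*

$$
\lim_{F\to1}\ \limsup_{\eta\to0}\ \frac{p^*(F,\eta)}{r\eta(1-F)}=1 .
$$

*For proof, see Section VI-D.*

### B. Noise

**Theorem III.2 (Separation under Background Light).** *Fix $\theta\in(1/2,1)$ and let $\nu=\theta\eta$. There are positive constants $\mu_\theta,C_\theta,c_\theta$ such that the following hold when $r\eta\le\mu_\theta$.*

1. *Every $T$-slot protocol on an EGS with a routing switch and $R$ resources of width $r$ satisfies $\sum_sk_s\le C_\theta(r\eta)^2RT+\log_2(1/F)$.*
2. *An ideal EDS that receives $rR$ modes per slot achieves a total rate of at least $c_\theta\,r\eta R$.*

*For proof, see Section VI-E.*

The proof dominates the output of the EGS by a separable operator. The value $1/2$ is the exact limit of such arguments, because for $\theta<1/2$ a heralding station produces an entangled state with probability of order $\eta$ (Section VI-E).

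### C. Width

**Proposition III.3 (Wide Resources).** *Let $\nu=0$, let $r$ be even, and let $\eta\to0$ with $r\eta\to\infty$. Then an EGS with resources of width $r$ achieves the total rate $(1-o(1))\lambda_{\rm EDS}$. For proof, see Section VI-F.*

## IV. Case Study

We now evaluate the heralding station. This gives the achievability statements in Theorems II.1 and III.1.

Each node of a session prepares $\sqrt{1-\alpha}\,|0,0\rangle+\sqrt\alpha\,|1,1\rangle$ on a qubit and a mode. The two modes meet at a balanced beam splitter followed by threshold detectors. Exactly one detector clicks with probability $2\alpha\eta(1-\alpha\eta/2)$. After a phase correction, the qubits are in the state

$$
F|\Psi^+\rangle\langle\Psi^+|+(1-F)|11\rangle\langle11|,\qquad F=\frac{1-\alpha}{1-\alpha\eta/2}\ge1-\alpha .
$$

Running $r/2$ stations in parallel, with $1-\alpha$ equal to the target fidelity, proves the lower bound in Theorem III.1.

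To distill these pairs we use the bisection protocol of [23]. Call the component $|11\rangle$ an error. Each node measures the Hamming weight of its qubits in a block of $n=8$ pairs. The two weights sum to $n$ exactly when the block has no error. In that case the state is maximally entangled of rank $\binom nj$, where $j\sim{\rm Bin}(n,1/2)$. Otherwise the nodes repeat the procedure on each half of the block.

An error-free block of size $n$ yields $y_n=\frac1n\mathbb E\log_2\binom nj$ Bell pairs per input pair. We have $y_2=0.25$, $y_4>0.4923$ and $y_8>0.6819$. The overall yield per input pair is

$$
(F^2-F^4)\,y_2+(F^4-F^8)\,y_4+F^8y_8 .
$$

This increases with $F$ and exceeds $0.2362$ at $F=3/4$. With $\alpha=1/4$ and $\eta\le0.005$, one station therefore delivers at least $0.118\,\eta$ Bell pairs per slot. Time sharing among the sessions gives the inner bound of Theorem II.1.

The following table compares the rates obtained from two modes at high loss.

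| Hub | Pure loss | $\nu=\theta\eta$, $1/2<\theta<1$ |
|---|---|---|
| Heralding station with distillation | $\ge0.118\,\eta$ | $O(\eta^2)$ |
| Any measurement of the two modes | $\le0.35\,\eta$ | $O(\eta^2)$ |
| Ideal EDS | $\approx1.44\,\eta$ | $\Omega(\eta)$ |

## V. Discussion

These results support the architecture of [1] and quantify its cost. For high-loss links without background light, allocating heralding stations to sessions, followed by distillation, is within a factor of three of anything possible with the same number of two-mode resources. For single pairs of high fidelity it is asymptotically optimal. On the other hand, an ideal EDS is more than four times faster than any such hub.

Theorem II.1 permits perfect delay lines, so storing light does not by itself close the gap. To beat (2), a hub needs something outside Definition II.2, such as non-destructive heralding, entangled ancillas shared between resources, or joint measurements on $\Omega(1/\eta)$ modes.

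Several questions remain. We have not determined the exact constant between $0.118$ and $0.35$. We have not evaluated $\mu_0$, and the relative error $O((r\eta)^{1/5})$ in our proof decays slowly, so a numerical benchmark at moderate loss needs sharper estimates. The upper bounds remain valid if some links are lossier than $\eta$, but the comparison with the EDS assumes equal links. Finally, we do not know whether a distillable rate of order $\eta$ persists for every $\theta<1/2$.

## VI. Proofs

### A. Outline of goals to prove

Section VI-B puts an arbitrary measurement, seen through the links, into a normal form. The three upper bounds are derived from this form in Sections VI-C, VI-D and VI-E. Section VI-F treats wide resources.

Write $\mu=r\eta$. Let $a=(a_1,\dots,a_r)$ be the annihilation operators, $\hat n$ the total photon number, and $D(\beta)$ the displacement operator. The operator $\int\phi(\alpha)|\alpha\rangle\langle\alpha|\,d^{2r}\alpha/\pi^r$ is said to have *symbol* $\phi$, and it is *classical* if $\phi\ge0$. Classical operators are separable across the modes.

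For an entire function $f$ on $\mathbb C^r$ and $\tau\ge0$, define

$$
Q_\tau(f)=\sum_{j\in\mathbb N^r}\frac{\tau^{|j|}}{j!}\,(\partial^jf)(a)^\dagger\,(\partial^jf)(a).
$$

This expression is positive, quadratic in $f$, and increasing in $\tau$. Taylor expansion gives

$$
\langle z|Q_\tau(f)|z\rangle=\mathbb E|f(z+\xi)|^2,\qquad \xi\sim\mathcal{CN}(0,\tau I). \tag{3}
$$

In particular, $Q_1(f)$ is classical with symbol $|f|^2$. The binomial theorem gives

$$
Q_\tau(f)=\sum_j\frac{(\tau-1)^{|j|}}{j!}\,Q_1(\partial^jf), \tag{4}
$$

which converges absolutely for $0\le\tau\le2$ whenever $Q_2(f)$ is finite.

Unbounded operators are read as quadratic forms on vectors with finitely many photons. They enter protocols only after conjugation by $q^{\hat n/2}$ with $q<1$, which makes all of those used below trace class.

### B. A normal form for lossy measurements

We may refine every measurement to rank one, since a protocol can ignore the extra information. A measurement $\{|\psi_x\rangle\langle\psi_x|\}$ then acts on the link inputs with effects

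$$
\Lambda_x=(\mathcal E^\dagger)^{\otimes r}(|\psi_x\rangle\langle\psi_x|).
$$

Choose $\zeta\in(0,1)$ and set

$$
q=1-\zeta-\frac{\eta}{1+\nu},\qquad t=\frac{\eta}{q(1+\nu)^2},\qquad \vartheta=\frac{q\nu(1+\nu)}{\eta}.
$$

We assume that $q>0$, $\vartheta\le1$ and $rt\le\zeta/4$. These conditions hold in every application below. Let $K_\beta=q^{\hat n/2}D(-\beta)$. For a family of operators $X_\beta$, define

$$
\mathcal A[X]=\Big(\frac{\zeta}{\pi(1+\nu)}\Big)^r\int K_\beta^\dagger X_\beta K_\beta\,d^{2r}\beta .
$$

The operator $K_\beta$ is a product over the modes, and $K_\beta^\dagger$ maps coherent states to multiples of coherent states. Hence $\mathcal A$ preserves positivity, separability and classicality.

If $X$ does not depend on $\beta$, the identity $\int D(\beta)YD(\beta)^\dagger d^{2r}\beta/\pi^r=({\rm Tr}\,Y)I$ gives

$$
\mathcal A[X]=\omega\langle X\rangle I,\qquad \omega=\Big(\frac{\zeta}{(1+\nu)(1-q)}\Big)^r\le1 . \tag{5}
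$$

Here $\langle\cdot\rangle$ is the expectation in the thermal state with $q/(1-q)$ photons per mode. Equation (5) removes the need for an energy constraint, because it turns operator norms into thermal averages.

**Lemma VI.1.** *There are entire functions $f_x$, depending on $\beta$, such that $\Lambda_x=\mathcal A[Q_\vartheta(f_x)]$ and, for every $\beta$,*

$$
\sum_xf_x(z)\overline{f_x(z')}=e^{t\,z\cdot\bar z'}. \tag{6}
$$

*Proof.* Put $f_x(z)=\langle\psi_x|D(\sqrt\eta\,\beta)\,e^{\sqrt t\,z\cdot a^\dagger}|0\rangle$. Completeness of the measurement gives (6). With $z=\alpha-\beta$,

$$
\langle\alpha|\Lambda_x|\alpha\rangle=\mathbb E\,e^{-|y|^2}|f_x(y/\sqrt t)|^2,\qquad y\sim\mathcal{CN}(\sqrt\eta\,z,\nu I).
$$

Absorbing $e^{-|y|^2}$ into the Gaussian law produces the factor $(1+\nu)^{-r}e^{-\eta|z|^2/(1+\nu)}$. It also changes the law of $y/\sqrt t$ to $\mathcal{CN}(\sqrt q\,z,\vartheta I)$. Up to a phase, $K_\beta|\alpha\rangle=e^{-(1-q)|z|^2/2}|\sqrt q\,z\rangle$. Therefore (3) gives

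$$
e^{-\zeta|z|^2}\langle\alpha|\Lambda_x|\alpha\rangle=(1+\nu)^{-r}\langle\alpha|K_\beta^\dagger Q_\vartheta(f_x)K_\beta|\alpha\rangle .
$$

Multiply by $(\zeta/\pi)^r$ and integrate over $\beta$. This shows that $\Lambda_x$ and $\mathcal A[Q_\vartheta(f_x)]$ have the same expectation in every coherent state. The second operator is bounded, by (5) applied to $\sum_xQ_\vartheta(f_x)$. Hence the two operators are equal. ∎

Write $f_x(z)=\gamma_x+\ell_x\cdot z+H_x(z)$, where $H_x$ collects the terms of degree at least two. Comparing Taylor coefficients in (6) gives

$$
\sum_x|\gamma_x|^2=1,\qquad \sum_x\ell_x\ell_x^\dagger=tI,\qquad \sum_x|H_x(z)|^2=e^{t|z|^2}-1-t|z|^2 . \tag{7}
$$

Moreover, cross terms between different degrees vanish when summed over $x$.

By (3) and (7), the operator $Z=\sum_xQ_2(H_x)$ does not depend on $\beta$. With $v=q/(1-q)+2\le2/\zeta$, a Gaussian integral gives

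$$
\langle Z\rangle=(1-tv)^{-r}-1-rtv\le8(rt/\zeta)^2 . \tag{8}
$$

In the rest of this subsection and in Sections VI-C and VI-D, we take $\nu=0$, $\mu$ small, and

$$
\zeta=\mu^{1/5},\qquad \varepsilon=\mu^{2/5}.
$$

All $O(\cdot)$ constants there are absolute. Define

$$
b_x=\frac{\|\ell_x\|^2}{1-2\varepsilon},\qquad c_x=\frac{\ell_x\cdot a+(1-2\varepsilon)\gamma_x}{\|\ell_x\|},\qquad m_x=c_x^\dagger c_x,
$$

$$
\Gamma_x=\varepsilon|\gamma_x|^2I+\varepsilon\,Q_1(\gamma_x+H_x/\varepsilon)+b_xm_x . \tag{9}
$$

Thus $m_x$ is the photon number of one displaced mode. If $\ell_x=0$, we replace the last term by $(1-2\varepsilon)|\gamma_x|^2I$ and count it as part of the classical middle term.

**Lemma VI.2.** *We have $\Lambda_x\le\mathcal A[\Gamma_x]$ and $\sum_x\mathcal A[\Gamma_x]\le(1+O(\mu^{6/5}))I$. The number $b=\sum_xb_x$ does not depend on $\beta$, and $b=\mu+O(\mu^{6/5})$.*

*Proof.* Write $f_x$ as the convex combination

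$$
f_x=\varepsilon\,\gamma_x+\varepsilon\Big(\gamma_x+\frac{H_x}{\varepsilon}\Big)+(1-2\varepsilon)\Big(\gamma_x+\frac{\ell_x\cdot z}{1-2\varepsilon}\Big).
$$

Convexity of $Q_0$ and the inequality $Q_0\le Q_1$ give $Q_0(f_x)\le\Gamma_x$. By (7), we have $b=rt/(1-2\varepsilon)=\mu+O(\mu^{6/5})$ and

$$
\sum_x\Gamma_x\le I+\frac{t\,\hat n}{1-2\varepsilon}+\frac Z\varepsilon .
$$

Put $y=\eta/(\zeta+\eta)$. Then $\omega=(1-y)^r\le e^{-ry}$ and $t\langle\hat n\rangle=ry\le\mu^{4/5}$. By (5) and (8),

$$
\sum_x\mathcal A[\Gamma_x]\le e^{-ry}\Big(1+ry+O(\varepsilon\mu^{4/5})+O(\mu^{8/5}/\varepsilon)\Big)I\le\big(1+O(\mu^{6/5})\big)I. \qquad∎
$$

### C. Proof of Theorem II.1

It remains to prove (2). The only nonclassical term in (9) is the photon number $m_x$. We compare it with a thresholded heterodyne estimate of the same quantity. Fix $\delta=10^{-3}$. For integers $n\ge0$, define

$$
g(n)=\int_{3.65}^\infty u\,\frac{e^{-u}u^n}{n!}\,du,\qquad h(n)=g(n)-n+\frac{n^{1+\delta}g(n)^{-\delta}-n}{\delta}.
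$$

The operator $g(m_x)$ has symbol $u\,\mathbf 1\{u>3.65\}$, where $u=|c_x(\alpha)|^2$. It is therefore classical. The symbol of $m_x$ is $u-1$. Hence $g(m_x)-m_x$ has a symbol of absolute value at most $3$.

**Lemma VI.3.** *For all $n\ge0$, we have $h(n)<0.121$.*

*Proof.* Let $X$ be Poisson with mean $3.65$. Then $g(n)=(n+1)\Pr(X\le n+1)$. The first values, rounded, are:

| $n$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $g(n)$ | 0.12086 | 0.58798 | 1.51391 | 2.78741 | 4.18584 |
| $h(n)$ | 0.1209 | 0.1193 | 0.0710 | 0.0079 | 0.0042 |

The quantity $n+1-g(n)=(n+1)\Pr(X\ge n+2)$ is below $1$ at $n=4$. It decreases from there on, because $\Pr(X\ge j+1)\le\frac{3.65}{j+1}\Pr(X\ge j)$. Thus $n\le g(n)\le n+1$ for $n\ge5$.

For such $n$, put $L=\ln(n/g(n))\in[-1/n,0]$. Since $e^{\delta L}-1\le\delta L+\delta^2L^2$,

$$
h(n)\le g(n)-n+nL+\delta nL^2\le\frac1{2n}+\frac\delta n<0.121 . \qquad∎
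$$

A *$(\kappa_0,\kappa_1)$-cover* of $\{\Lambda_x\}$ assigns to each $x$ a measure $E_x(dw)$ on $w\in[0,\infty)$, with values in the positive operators. We require that $\int E_x(dw)$ is classical and that

$$
\Lambda_x\le\int w\,E_x(dw),\qquad \sum_x\int E_x(dw)\le e^{\kappa_0}I,\qquad \sum_x\int w^{1+\delta}E_x(dw)\le e^{\kappa_1}I .
$$

The weight $w$ plays the role of a likelihood ratio between the true measurement and a classical one.

**Lemma VI.4.** *For small $\mu$, the effects $\{\Lambda_x\}$ of every resource have a cover with $\kappa_0=C\mu^{6/5}$ and $\kappa_1=0.121\,\delta\mu+C\mu^{6/5}$, where $C$ is an absolute constant.*

*Proof.* Fix $\beta$ and let $\Delta=\sum_xb_x\big(g(m_x)-m_x\big)$. Its symbol, and hence its norm, is bounded by $3b\le\varepsilon/2$. Therefore $\varepsilon I-\Delta$ is classical.

A pair $(E,W)$ of commuting positive operators defines the measure $E\,\mathbf 1\{W\in dw\}$. Let $E'_x(dw)$ be the sum of the measures defined by the three pairs

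$$
\Big(|\gamma_x|^2(\varepsilon I-\Delta),\ (I-\Delta/\varepsilon)^{-1}\Big),\qquad
\Big(\varepsilon Q_1(\gamma_x+H_x/\varepsilon),\ I\Big),\qquad
\Big(b_x\,g(m_x),\ \frac{m_x}{g(m_x)}\Big).
$$

Each first entry is classical, and $\int wE'_x(dw)=\Gamma_x$. The first pair cancels the excess mass of the third, so

$$
\sum_x\int E'_x(dw)=\sum_x\Gamma_x-\Delta+\Delta=\sum_x\Gamma_x .
$$

For $|u|\le1/2$, Bernoulli's inequality gives $(1-u)^{-\delta}\le1+\delta(u+2u^2)$. Consequently,

$$
\begin{aligned}
\sum_x\int w^{1+\delta}E'_x(dw)-\sum_x\Gamma_x
&=\varepsilon\big[(I-\Delta/\varepsilon)^{-\delta}-I\big]+\sum_xb_x\big[m_x^{1+\delta}g(m_x)^{-\delta}-m_x\big]\\
&\le\delta\Big(\sum_xb_x\,h(m_x)+\frac{2\Delta^2}{\varepsilon}\Big)\\
&\le\delta\Big(0.121\,b+\frac{18b^2}{\varepsilon}\Big)I .
\end{aligned}
$$

Now set $E_x=\mathcal A[E'_x]$ and apply (5) and Lemma VI.2. ∎

*Proof of (2).* Put $M=RT$ and $k=\sum_sk_s$, and let $\rho$ be the final state of the nodes.

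*Step 1: defer the loss.* Equal pure loss on all modes commutes with passive unitaries. Every injected coherent state is the image under loss of another coherent state. We may therefore take the links to be lossless and apply the loss just before each measurement. Each resource then measures effects of the form $\{\Lambda_x\}$.

*Step 2: substitute the covers.* Replace each of the at most $M$ measurement maps $Y\mapsto{\rm Tr}_{\rm in}[\Lambda_xY]$ by $Y\mapsto{\rm Tr}_{\rm in}[E_x(dw)Y]$. The protocol reacts to $x$ as before and does not see $w$. Let $\sigma(dW)$ be the resulting final operator of the nodes, resolved according to the product $W$ of all the weights. Let $\sigma=\int\sigma(dW)$.

The map $Y\mapsto{\rm Tr}_{\rm in}[EY]$ is completely positive for $E\ge0$, and all other steps of the protocol preserve the trace. Induction over the measurements gives

$$
\rho\le\int W\sigma(dW),\qquad {\rm Tr}\,\sigma\le e^{M\kappa_0},\qquad \int W^{1+\delta}\,{\rm Tr}\,\sigma(dW)\le e^{M\kappa_1}. \tag{10}
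$$

*Step 3: $\sigma$ is separable across all nodes.* In $\sigma$, every effect has been replaced by a classical operator. Expand these operators in coherent-state projections. Do the same for the trace over every mode that is discarded or left at the hub. Fix these coherent states, the public record, and the Kraus operators of the nodes.

In such a branch the nodes prepare a product vector, in which the factor of a node lives on its memory and on all modes it ever sends. The hub acts only on modes already sent, so its operations can be applied last. Passive unitaries map products of coherent states to products of coherent states. The hub's operations therefore amount, up to a scalar, to contraction with a product of coherent states. The result is a product vector over the nodes.

*Step 4: apply the privacy test.* Let $\Pi=V(\Phi\otimes I)V^\dagger$. The target state is supported on this projector, so $F\le{\rm Tr}\,\Pi\rho$.

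Consider a unit product vector $\varphi=\bigotimes_u\varphi_u$. Expand $\varphi_u=\sum_{i_u}|i_u\rangle\varphi_{u,i_u}$, where $i_u=(i_s)_{s\ni u}$ lists the values of the key registers of node $u$. Then

$$
\|\Pi\varphi\|\le2^{-k/2}\sum_{(i_s)_{s\in S}}\ \prod_u\|\varphi_{u,i_u}\|\le2^{-k/2}.
$$

For the last inequality, note that each index $i_s$ occurs in exactly two factors and that each factor has unit $\ell^2$ norm. Contract the factors one at a time and apply the Cauchy–Schwarz inequality. Step 3 now gives ${\rm Tr}\,\Pi\sigma\le2^{-k}\,{\rm Tr}\,\sigma$.

By (10) and Hölder's inequality,

$$
F\le\int W\,{\rm Tr}\,\Pi\sigma(dW)\le\big(2^{-k}e^{M\kappa_0}\big)^{\delta/(1+\delta)}\big(e^{M\kappa_1}\big)^{1/(1+\delta)} .
$$

Hence $k\ln2\le M(\kappa_0+\kappa_1/\delta)+1001\ln(1/F)$. By Lemma VI.4, $\kappa_0+\kappa_1/\delta=0.121\,\mu+O(\mu^{6/5})$. Since $0.121/\ln2<0.175$, inequality (2) holds for all sufficiently small $\mu$. ∎

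### D. Proof of Theorem III.1

By a local unitary we may take the target to be the singlet. We first treat a single photon detection.

**Lemma VI.5.** *Let $\varphi=\varphi_A\otimes\varphi_B$, where each factor is a unit vector of finite mean photon number on a qubit and some modes. Let $c$ be a displaced annihilation operator of a linear combination of the modes, with $[c,c^\dagger]=1$. Let $p=\|c\varphi\|^2>0$, and let $F$ be the singlet fidelity of the qubits in $c\varphi/\sqrt p$. Along any sequence of such data with $F\to1$, we have $p\le(1+o(1))(1-F)$.*

*Proof.* Write $c=c_A+c_B+\gamma$, where $c_A$ and $c_B$ act on the respective sides and have mean zero in $\varphi$. Their commutators $u_A=[c_A,c_A^\dagger]$ and $u_B=[c_B,c_B^\dagger]$ are nonnegative numbers with sum $1$. The vector

$$
\chi=c\varphi=\gamma\,\varphi_A\otimes\varphi_B+c_A\varphi_A\otimes\varphi_B+\varphi_A\otimes c_B\varphi_B
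$$

is a sum of three orthogonal terms and has Schmidt rank at most two.

Since $F\to1$, the vector $\chi/\sqrt p$ is within $o(1)$ of the singlet tensored with a unit vector $\xi$ of the modes. The squared overlap of this product with a unit vector of Schmidt rank two is at most the largest squared Schmidt coefficient of $\xi$. So $\xi$ is within $o(1)$ of a product vector $e^A\otimes e^B$.

It follows that both Schmidt coefficients of $\chi/\sqrt p$ tend to $1/\sqrt2$. Their product is $\|c_A\varphi_A\|\,\|c_B\varphi_B\|/p$. Since $p=|\gamma|^2+\|c_A\varphi_A\|^2+\|c_B\varphi_B\|^2$, both of the last two terms equal $(\frac12+o(1))p$. Comparing marginals shows that $\varphi_A$ and $c_A\varphi_A/\|c_A\varphi_A\|$ lie within $o(1)$ of $\mathbb C^2\otimes e^A$.

Take the Schmidt decomposition between the qubit and the modes,

$$
\varphi_A=\sqrt{1-\alpha_A}\,|0_A\rangle e_0^A+\sqrt{\alpha_A}\,|1_A\rangle e_1^A,\qquad \alpha_A\to0 .
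$$

Because $c_A\varphi_A\perp\varphi_A$, the amplitude $w_A=\langle1_A,e_0^A|c_A\varphi_A\rangle$ satisfies $|w_A|^2=(\frac12+o(1))p$. The same statements hold for $B$. Thus the qubits of $\chi/\sqrt p$ have weight $\frac12+o(1)$ on $|1_A0_B\rangle$. The singlet has weight $\frac12|\langle1_A|1_B\rangle|^2$ on that vector, so $|\langle1_A|1_B\rangle|\to1$.

Next, $w_A=\sqrt{\alpha_A}\,\langle e_0^A|c_A|e_1^A\rangle$ and $(1-\alpha_A)\|c_Ae_0^A\|^2\le p$. Therefore

$$
|w_A|^2\le\alpha_A\|c_A^\dagger e_0^A\|^2=\alpha_A\big(u_A+\|c_Ae_0^A\|^2\big)=\alpha_Au_A+o(p).
$$

Hence $\alpha_Au_A\ge(\frac12-o(1))p$, and likewise for $B$.

The unit vectors $|1_A\rangle|1_A\rangle\,e_0^Ae_1^B$ and $|1_B\rangle|1_B\rangle\,e_1^Ae_0^B$ are orthogonal to each other, and their qubit parts are orthogonal to the singlet. Since $\langle1_A,e_0^A|\varphi_A\rangle=0$, the amplitude of $\chi$ on the first is exactly $w_A\sqrt{\alpha_B}\,\langle1_A|1_B\rangle$. The amplitude on the second is symmetric. Therefore

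$$
(1-F)p\ \ge\ \big(\tfrac12-o(1)\big)p\,(\alpha_A+\alpha_B)\ \ge\ \big(\tfrac14-o(1)\big)p^2\Big(\frac1{u_A}+\frac1{u_B}\Big)\ \ge\ (1-o(1))\,p^2 . \qquad∎
$$

*Proof of the upper bound in Theorem III.1.* Fix $\varrho>1$. By Lemma VI.5 there is $F_0\in(1/2,1)$ such that, in the setting of that lemma, fidelity $F'\ge F_0$ implies $p\le\varrho(1-F')$. Consider a protocol with success probability $P$ and fidelity at least $F$, where $F>F_0$.

Resolve the protocol into Kraus branches. A branch $i$ before the measurement fixes the measurement and an unnormalized state $\rho_i$ of the sent modes, with $\sum_i{\rm Tr}\rho_i=1$. For each outcome $x$, the successful later branches $j$ give vectors $\varphi_{ixj}$ on the output qubits and the sent modes. These vectors are products across the two nodes, and

$$
\sum_j{\rm Tr}_{\rm qubits}|\varphi_{ixj}\rangle\langle\varphi_{ixj}|\le\rho_i. \tag{11}
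$$

The unnormalized heralded state is $\sum_{i,x,j}{\rm Tr}_{\rm modes}[\Lambda_x|\varphi_{ixj}\rangle\langle\varphi_{ixj}|]$.

Replace $\Lambda_x$ by $\mathcal A[\Gamma_x]$. By Lemma VI.2 and (11), this adds a positive operator of trace $O(\mu^{6/5})$. The new operator has trace at least $P$, and its weight outside the singlet is

$$
P_{\rm err}\le(1-F)P+O(\mu^{6/5}).
$$

By (9), the new operator is a mixture of two kinds of terms. The first kind is separable and has fidelity at most $1/2$. The second kind is ${\rm Tr}_{\rm modes}[m_x|\varphi\rangle\langle\varphi|]$, where $\varphi$ is the normalization of $K_\beta\varphi_{ixj}$. Lemma VI.5 applies to these terms. Their coefficients are $b_x(\zeta/\pi)^r\|K_\beta\varphi_{ixj}\|^2d^{2r}\beta$, which total at most $b$ by (11) and (5).

All terms of fidelity below $F_0$ together have trace at most $P_{\rm err}/(1-F_0)$. Each remaining term has a trace $p$ and a weight of at least $p^2/\varrho$ outside the singlet. By the Cauchy–Schwarz inequality, these terms contribute trace at most $\sqrt{\varrho\,bP_{\rm err}}$. Thus

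$$
P\le\sqrt{\varrho\,bP_{\rm err}}+\frac{P_{\rm err}}{1-F_0}.
$$

Divide by $\mu$, let $\eta\to0$, and solve for $P/\mu$. This gives

$$
\limsup_{\eta\to0}\frac{p^*(F,\eta)}{r\eta}\le\varrho\,(1-F)\Big(1-\frac{1-F}{1-F_0}\Big)^{-2}.
$$

Now divide by $1-F$, let $F\to1$, and then let $\varrho\to1$. ∎

### E. Proof of Theorem III.2

*Part 1.* Fix $\zeta$ with $(1-\zeta)\theta>1/2$. As $\eta\to0$ we have $\vartheta\to(1-\zeta)\theta$. So we can fix $\varepsilon\in(0,1/2)$ such that $1/2+4\varepsilon\le\vartheta\le1$ for small $\eta$. Constants may now depend on $\theta$.

Put $G_x=\gamma_x+\ell_x\cdot z$ and $P_x=G_x+H_x/\varepsilon$, so that $f_x=(1-\varepsilon)G_x+\varepsilon P_x$. Define

$$
\Sigma_x=(1-\varepsilon)Q_\vartheta(G_x)+\varepsilon Q_\vartheta(P_x)+\frac2\varepsilon Q_2(H_x).
$$

Since $Q_\vartheta$ is quadratic,

$$
0\le\Sigma_x-Q_\vartheta(f_x)=\frac{1-\varepsilon}{\varepsilon}Q_\vartheta(H_x)+\frac2\varepsilon Q_2(H_x)\le\frac3\varepsilon Q_2(H_x).
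$$

Lemma VI.1, (5) and (8) then give

$$
\Lambda_x\le\mathcal A[\Sigma_x],\qquad \sum_x\mathcal A[\Sigma_x]\le\big(1+O(\mu^2)\big)I. \tag{12}
$$

We claim that $\Sigma_x$ is separable across the modes. By (4), the symbol of $Q_\vartheta(P_x)$ is at least

$$
-\sum_{j\ne0}\frac{|\partial^jP_x|^2}{j!}\ \ge\ -2\|\ell_x\|^2-\frac2{\varepsilon^2}\sum_j\frac{|\partial^jH_x|^2}{j!}.
$$

The last sum is the symbol of $Q_2(H_x)$, again by (4). Hence the operator $\varepsilon Q_\vartheta(P_x)+\frac2\varepsilon Q_2(H_x)+2\varepsilon\|\ell_x\|^2I$ is classical.

The remainder of $\Sigma_x$ is $(1-\varepsilon)Q_\vartheta(G_x)-2\varepsilon\|\ell_x\|^2I$. Write $G_x(a)=X+iY$ with $X$ and $Y$ Hermitian. Then

$$
Q_\vartheta(G_x)=X^2+Y^2+(\vartheta-\tfrac12)\|\ell_x\|^2I .
$$

Each of $X$ and $Y$ is a constant plus a linear combination of one quadrature from each mode. So each of $X^2$ and $Y^2$ is a nonnegative function of commuting local observables, and is therefore separable. Finally, $(1-\varepsilon)(\vartheta-\frac12)\ge2\varepsilon$. This proves the claim.

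With a routing switch, each measured mode comes from a single node. Replace every effect in the protocol by $\mathcal A[\Sigma_x]$. By the claim and (12), this produces an operator $\sigma\ge\rho$ that is separable across the nodes and has ${\rm Tr}\,\sigma\le e^{O(\mu^2)RT}$. Step 4 of Section VI-C gives $F\le2^{-k}\,{\rm Tr}\,\sigma$, which is the stated bound.

*Part 2.* A node prepares $(|0,0\rangle+|1,1\rangle)/\sqrt2$ and sends the mode. The EDS applies the filter $\sqrt\eta\,|0\rangle\langle0|+|1\rangle\langle1|$ and stores the result on success. The unnormalized state of the node and the hub is

$$
\frac\eta2\Big[(|00\rangle+|11\rangle)(\langle00|+\langle11|)+|10\rangle\langle10|+\theta|01\rangle\langle01|+\theta|11\rangle\langle11|+o(1)\Big].
$$

The partial transpose of the limiting bracket has a $2\times2$ block of determinant $\theta-1<0$. Every entangled two-qubit state is distillable [24]. So one fixed finite protocol, followed by hashing [25], has a yield bounded away from zero in a neighborhood of this state. The hub thus obtains $\Omega(\eta)$ Bell pairs per mode with any node, and it swaps them. ∎

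*The value $1/2$.* Suppose that $\theta<1/2$ and that both nodes send halves of maximally entangled states on the Fock states $0,\dots,K$. On these inputs, a click in one port of a heralding station has the effect

$$
\tfrac\eta2\big[(a_1+a_2)^\dagger(a_1+a_2)+2\theta+o(1)\big].
$$

The heralded state is proportional to the transpose of this effect. The partial transpose of the limiting bracket is $(a_1+a_2^\dagger)^\dagger(a_1+a_2^\dagger)+2\theta-1$. Its first term has arbitrarily small expectation on truncated two-mode squeezed states. For large $K$, the station therefore heralds with probability $\Theta(\eta)$ a state that converges to a fixed entangled state.

### F. Proof of Proposition III.3

We use the following consequence of one-shot state merging [26, Proposition 4]. Let $\psi_{CAE}$ be pure, with local dimensions $d_C,d_A,d_E$ and with $\psi_A$ maximally mixed. For $L\le d_C$, there is a measurement on $C$, followed by an outcome-dependent operation on $A$, that leaves $C$ and $A$ close to a maximally entangled state of rank $L$. The average error tends to zero as $Ld_E/d_A$ and $L/d_C$ tend to zero.

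Let $M=r/2$, fix an integer $K\ge1$, and put $n=KM$. The $j$-photon subspace of $M$ modes has dimension $d_j=\binom{j+M-1}{j}$. Each node sends half of a maximally entangled state of the $n$-photon subspace.

For each node, the resource first measures the total number $j\sim{\rm Bin}(n,\eta)$ of photons received, without destroying them. The law of $j$ is the same for all $n$-photon inputs, so the node's marginal stays maximally mixed. Given $j$, the resource, the node and the environment share a pure state with dimensions $d_j$, $d_n$ and $d_{n-j}$. These satisfy

$$
d_j\ \ge\ \frac{d_n}{d_{n-j}}\ \ge\ \Big(1+\frac{M-1}{n}\Big)^{j}.
$$

Since $\eta n\to\infty$, there is $j_0=(1-o(1))\eta n$ such that $j\ge j_0$ with probability $1-o(1)$. Take $L=\lfloor(1+(M-1)/n)^{j_0}/j_0\rfloor$. The resource applies the merging measurement on each side, and then a Bell measurement on the two $L$-dimensional registers. None of these steps needs a message from the nodes, so together they form one measurement on $r$ modes.

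After local corrections, the nodes share a state of fidelity $1-o(1)$ with a maximally entangled state of rank $L$. Hashing over many slots [25] yields

$$
(1-o(1))\log_2L=(1-o(1))\,\eta M\,K\log_2(1+1/K)
$$

Bell pairs per use. Letting $K\to\infty$ slowly gives $(1-o(1))\eta M\log_2e$ per resource, which matches (1). ∎
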